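# Tight approximability of dispenser placement on planar transport systems: line, doubleline, ring, and square layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a planar transport system, movers complete orders by travelling between interface tiles and drug dispensers. The Placement problem asks for an arrangement of these tiles that minimizes the mean route length. Korladinov et al. (2026) proved it NP-hard on the line with three dispensers per tile, and left the case of at most two open.

This paper determines how well Placement can be approximated. Consider $n$ tiles, $k\le n^{1-\varepsilon}$ interfaces, and at most $d$ dispensers per tile. Unless P = NP, the best polynomial-time ratio on the line, doubleline, and ring is $\Theta(k(1+\ln d))$. In particular, approximation within $n^{1-\varepsilon}$ is NP-hard, even with one dispenser per tile, at most two dispensers per drug, and two drugs per order.

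On the square with bounded $d$, the best ratio for orders of bounded size is $\Theta(\sqrt k)$. For arbitrary orders we achieve $O((nk)^{1/4})$, and no smaller exponent works for all fixed $d$, even with a single interface.

## 1. Introduction

Planar transport systems let each product follow its own path over a grid of tiles. Their throughput therefore depends on where the stations stand, a decision that remains in force for months. Korladinov et al. (2026) formalized this decision for personalized drug production as the Placement problem and solved it with a genetic algorithm.

### 1.1. Motivation: Guarantees for Dispenser Placement

Their Proposition 1 states that Placement is NP-hard. The proof encodes Exact 3-Cover by a single order on a line with two interfaces and three dispensers per tile. They note that the line or ring might become easier with at most two dispensers per tile. They also suspect that the inner routing problem is a second source of hardness.

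NP-hardness alone is compatible with efficient algorithms that come arbitrarily close to the optimum. We ask which guarantees are possible, and which features of the hardware govern them.

### 1.2. Contributions and Paper Outline

We obtain four results, summarized in Table 1:

- We strengthen NP-hardness to inapproximability within $n^{1-\varepsilon}$ on the line, doubleline, and ring, and within $n^{1/2-\varepsilon}$ on the square, using one dispenser per tile. Both follow from tight bounds in terms of the interface count (Proposition 1).
- We show that exact optimization on the line and ring remains NP-hard with one dispenser per tile and any fixed number of interfaces (Proposition 2).
- We show that long routes cause additional hardness on the square. With two interfaces and a sufficiently large fixed $d$, the line admits a constant ratio, whereas the square is hard within $n^{1/4-\varepsilon}$ (Proposition 3).
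- We give one algorithm that matches these lower bounds (Proposition 4).

| Layout | Restriction | NP-hard factor | Achieved ratio |
|---|---|---|---|
| line, doubleline, ring | none | $\Omega(k(1+\ln d))$ | $O(k(1+\ln d))$ |
| square | bounded $d$ and order size | $\Omega(\sqrt k)$ | $O(\sqrt k)$ |
| square | bounded $d$ | $(nk)^{1/4}n^{-\varepsilon}$ for $d\ge d(\varepsilon)$ | $O((nk)^{1/4})$ |

*Table 1: Approximability of Placement. The lower bounds assume fixed $d$ and $k\le n^{1-\varepsilon}$.*

Section 2 defines the problem, and Section 3 discusses earlier work. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 lists the remaining questions.

## 2. Problem Statement

### 2.1. Placement Problem

A layout $\mathcal H$ is a set of $n$ lattice points, called positions. It is a *line* ($1\times n$), a *doubleline* ($2\times n/2$), a *ring* (the boundary of a square grid), or a *square* ($\sqrt n\times\sqrt n$). We call the first three *thin* and set $\nu=1$ for them. For the square, $\nu=2$.

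The input contains $k\ge1$ interfaces and $n-k$ dispensing tiles, each carrying between 1 and $d$ dispensers. A dispenser supplies one drug. The input also contains a list $\mathcal P$ of orders, possibly with repetitions. An order is a nonempty set of available drugs, and $s$ denotes the largest order size. A set of tiles *covers* an order if it supplies all its drugs.

A placement $\varphi$ assigns the tiles, including the interfaces, bijectively to the positions. A *route* for $p\in\mathcal P$ is a sequence of tiles that covers $p$ and begins and ends at an interface, not necessarily the same one. Its length is the sum of the $\ell_1$ distances between consecutive tiles. With $\kappa_p(\varphi)$ the shortest such length, the optimum is

$$\mathrm{OPT}=\min_\varphi\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\kappa_p(\varphi).$$

This is objective (5.1) of Korladinov et al. (2026). As in their example and their proof, a route needs only one of the alternative dispensers of each drug.

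A class of instances is **$\rho$-hard** if it is NP-hard, given an instance and a number $q$, to distinguish $\mathrm{OPT}\le q$ from $\mathrm{OPT}>\rho q$. Unless P = NP, no polynomial-time algorithm then finds a placement and routes within factor $\rho$ of the optimum.

In the lower bounds, the interface count is prescribed by a function $k=k(n)$. It is *admissible* if it is computable in time polynomial in $n$ and satisfies $1\le k(n)\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$ and all large $n$. Constants are admissible. To reach a required layout size we add *filler* tiles, each carrying one drug that is never ordered.

### 2.2. Layout Geometry

**Lemma 1 (Geometry).** *In each layout:*

1. *A box of $r\times r$ lattice points contains at most $4r^\nu$ positions.*
2. *The positions can be enumerated as $h_1,\dots,h_n$ in polynomial time so that $\|h_i-h_j\|_1\le16|i-j|^{1/\nu}$.*

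*Proof.* A thin layout is a union of at most four axis-parallel segments and has a Hamiltonian path, which gives both claims. For the square, the first claim is immediate.

For the second, let the side be $a\ge2$, and let $b$ be the power of two with $a\le b<2a$. Map each coordinate $x\in\{0,\dots,a-1\}$ to $\lfloor xb/a\rfloor$. This shortens no distance, and the image meets every aligned $2\times2$ block of the $b\times b$ grid.

The Hilbert curve traverses this grid in unit steps, and its successive runs of $4^u$ points are the aligned $2^u\times2^u$ blocks. Take two points at most $e\ge1$ steps apart on the curve, and the least $u$ with $4^u\ge e$. The points lie in equal or adjacent blocks of side $2^u$, so their distance is at most $3\cdot2^u\le6\sqrt e$. Enumerate the positions in the order of their images. Consecutive images are at most 7 steps apart, and $6\sqrt7<16$. ∎

Suppose that an interface and $a$ tiles covering $p$ lie among $T$ consecutive positions of this enumeration. Visit them cyclically by index. The $a+1$ index differences sum to at most $2T$, so by concavity the route has length

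$$O\big(a^{1-1/\nu}\,T^{1/\nu}\big).\tag{2.1}$$

This use of space-filling curves goes back to Platzman and Bartholdi (1989).

## 3. Related Work

The closest result is Proposition 1 of Korladinov et al. (2026). We know of no earlier approximation bound for Placement. Similar models arise in warehousing. Boysen and Stephan (2013) study the complexity of locating products for a known set of orders, Weidinger and Boysen (2018) consider products stored in several places, and Prunet et al. (2025) prove strong NP-hardness of picker routing.

With one dispenser per tile and per drug, two-drug orders, and no travel to interfaces, Placement on a line becomes Minimum Linear Arrangement. That problem is NP-hard (Garey et al., 1976). It admits ratio $O(\sqrt{\log n}\log\log n)$ (Feige and Lee, 2007; Charikar et al., 2010), improved to $O(\sqrt{\log n})$ in a preprint of Janfaza and Qaempanah (2026). Queyranne (1986) proved strong inapproximability for metric quadratic assignment, but there the reduction is free to choose the distances.

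Papp et al. (2026) showed that allowing replication makes graph partitioning inapproximable within any finite factor. Replication also drives our first reduction. Their argument separates zero from nonzero cost, whereas every route in Placement has positive length.

Several of our tools have known origins. The tests in Section 4.1 implement the no-rainbow relation from constraint satisfaction (see Zhuk, 2021). Lemma 2 is a bounded-degree variant of the rainbow-colouring hardness of Guruswami and Lee (2018), for which we give a direct proof. Lemma 3 applies the repeated-extraction idea of Wigderson and Zuckerman (1999) to somewhere condensers. Our algorithm uses linear programming and doubling, as is customary for min-sum covering (Bansal et al., 2010; see also Azar and Gamzu, 2011).

## 4. Complexity of the Placement Problem

### 4.1. Effect of Interface Count

A drug with two dispensers can be close to three given tiles only if two of those tiles are close to each other. We use this condition to encode a formula between three distant tiles.

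**Proposition 1 (Inapproximability of Placement).** *There is an absolute constant $c>0$ such that the following holds for every admissible $k$.*

*(a) On each of the four layouts, Placement is $ck^{1/\nu}$-hard, even if $d=1$, every drug has at most two dispensers, and every order has two drugs.*

*(b) On each thin layout and for every fixed $d$, Placement is $ck(1+\ln d)$-hard.*

We reduce from two gap problems.

**Definition 1 (Set Splitting).**
- Given: Boolean variables and a list of $N$ triples of distinct variables, called clauses. Every variable occurs in a clause. A clause is violated if its three values are equal.
- Goal: Distinguish whether some assignment violates no clause, or every assignment violates at least $\gamma N$ clauses.

This is NP-hard for an absolute constant $\gamma>0$ (Guruswami, 2004).

**Definition 2 ($d$-Set Cover).**
- Given: A set $U$, a family $F$ of nonempty subsets of size at most $d$ whose union is $U$, and an integer $q_0\ge1$.
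- Goal: Distinguish whether $q_0$ sets suffice to cover $U$, or every cover has at least $\frac12q_0\ln d$ sets.

This is NP-hard for every fixed $d\ge d_0$, where $d_0\ge8$ is an absolute constant. Indeed, the reduction of Trevisan (2001) has gap $\ln d-O(\ln\ln d)$.

*Proof of Proposition 1.* For $d<d_0$, part (b) follows from (a) after decreasing $c$, so assume $d\ge d_0$ in (b). Reduce a given SAT instance to Set Splitting and, for (b), also to $d$-Set Cover. The two resulting instances have the same answer.

**Parameters.** Let $\eta=1/108$. Powers of the Margulis–Gabber–Galil graphs provide a constant $D\ge12$ and, for every perfect square $m$, a polynomial-time constructible $D$-regular multigraph on $m$ vertices whose nontrivial normalized eigenvalues are at most $\eta$ in absolute value (Hoory et al., 2006). Let $(u_0,u_1,u_2)$ be uniform among its $mD^2$ two-edge walks. For $i\ne j$ and vertex sets $S,S'$ of densities $\mu,\mu'$, the expander mixing lemma gives

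$$\Pr[u_i\in S,\ u_j\in S']\le\mu\mu'+\eta\sqrt{\mu\mu'}.\tag{4.1}$$

Set $W=57ND^2$, and define

- in (a): $B=K=L=W$;
- in (b): $B=W|F|$, $K=Wq_0$, and $L=\frac12K\ln d$.

With $\varepsilon$ from the admissibility of $k$, choose a sufficiently large, polynomially bounded layout size $n$ with $n^\varepsilon\ge2+W+B$. Let $m=\lfloor\sqrt k\rfloor^2$, so that $k/4\le m\le k$.

**Construction.** An *anchor* is a drug with a single dispenser on a tile of its own. We identify it with that tile. Each vertex of the multigraph becomes an anchor, called a *terminal*.

Every two-edge walk receives a *gadget*. Denote the terminals of the walk by $r_0,r_1,r_2$, with indices modulo 3. The gadget has three new anchors $v^0,v^1,v^2$ for every variable $v$. For every clause $(x,y,z)$, it has the following 19 triples, called *tests*:

$$(x^0,y^1,z^2),\qquad(v^i,r_i,r_{i+1}),\qquad(v^i,v^{i+1},r_{i+1})\qquad(v\in\{x,y,z\},\ i\in\mathbb Z_3).$$

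Tests from different clauses are kept separate even when their entries agree. Each test receives a new drug $g$ with two dispensers on two new tiles, and three orders $\{g,a\}$, one for each entry $a$. A gadget thus has at most $47N$ tiles of its own and exactly $57N$ orders.

Each terminal $r$ also receives $B$ private *ballast* tiles and $W$ ballast orders:

- In (a), create $W$ new anchors, and one order $\{r,a\}$ for each such anchor $a$.
- In (b), take $W$ disjoint copies of $(U,F)$, with a new drug for each element and a tile for each set. The order consisting of $r$ and all these drugs is listed $W$ times.

There are $2mW$ orders in total. Including interfaces, there are at most $k+m(1+W+B)\le n$ tiles, and fillers supply the rest.

**The tests.** Give $r_i$ the colour $i$. Suppose that $v^i$ has colour $i+e_i(v)\in\mathbb Z_3$, where $e_i(v)\in\{0,1\}$. Call a test *rainbow* if its entries have three different colours. Then:

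1. The test $(v^i,r_i,r_{i+1})$ is never rainbow.
2. The test $(v^i,v^{i+1},r_{i+1})$ is rainbow exactly when $e_i(v)=0$ and $e_{i+1}(v)=1$. Hence none of these three tests is rainbow exactly when $e_0(v)=e_1(v)=e_2(v)$.
3. The test $(x^0,y^1,z^2)$ is rainbow exactly when $e_0(x)=e_1(y)=e_2(z)$. Necessity holds because three different colours sum to zero modulo 3.

**Yes-instances.** Let the assignment $e$ violate no clause. For every terminal, form a cluster containing that terminal, one interface, and at most $K$ ballast tiles that supply its ballast drugs. In each gadget, put $v^i$ into the cluster of $r_{i+e(v)}$.

By 1–3, the entries of every test lie in at most two clusters. This remains true if some terminals of the walk coincide. Distribute the two dispensers of the test so that each of these clusters receives at least one. Every order is now covered within one cluster.

A terminal lies on at most $3D^2$ walks, so a cluster has at most $2+K+141ND^2\le5K$ tiles. Place the clusters consecutively along $h_1,\dots,h_n$, followed by all remaining tiles. In (a) every order needs two tiles, and in (b) we have $\nu=1$. In both cases, (2.1) gives

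$$\mathrm{OPT}=O(K^{1/\nu}).\tag{4.2}$$

**No-instances.** Fix any placement. Let $\Delta$ be the largest integer with $36\Delta^\nu<\eta mL/2$. Since $L\ge W\ge57\cdot12^2$, we have $\Delta\ge1$, and therefore $\Delta=\Omega((mL)^{1/\nu})$. Partition the lattice into $\Delta\times\Delta$ cells. The *neighbours* of a cell are the nine cells of the $3\times3$ block centred on it.

*Case 1: some cell contains at least $\eta m$ terminals.* A route of length at most $\Delta$ through one of them stays within the neighbours of that cell. By Lemma 1, these contain at most $36\Delta^\nu<\eta mL/2$ positions.

Suppose that at least half of the ballast orders of these terminals had such short routes. Together the routes would visit at least $\eta mL/2$ distinct tiles. In (a), this holds because every ballast order has its own anchor. In (b), at least half of these terminals would own a short route, and each such route visits at least $L$ private tiles.

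This is a contradiction, so at least $\eta mW/2$ orders cost more than $\Delta$. The mean cost is at least $\eta\Delta/4$.

*Case 2: every cell $C$ contains a fraction $\mu_C<\eta$ of the terminals.* Sum (4.1) over ordered pairs of neighbouring cells. For $i\ne j$, the terminals $r_i,r_j$ of a random gadget lie in neighbouring cells with probability at most

$$\sum_{C\sim C'}\Big(\mu_C\mu_{C'}+\eta\,\frac{\mu_C+\mu_{C'}}2\Big)\le18\eta=\frac16.$$

Thus, in at least half of the gadgets, the three terminals are pairwise more than $\Delta$ apart. Fix such a gadget.

Give an anchor colour $i$ if it is within distance $\Delta/3$ of $r_i$. No anchor gets two colours, and anchors of different colours are more than $\Delta/3$ apart. Call a test *tight* if two of its entries are within distance $\Delta/3$. A tight test is not rainbow.

Suppose that all six tests $(v^i,r_i,r_{i+1})$ and $(v^i,v^{i+1},r_{i+1})$ of a variable $v$ are tight. The first three force $v^i$ to have colour $i$ or $i+1$. By 2, the other three force a common value $e(v)=e_0(v)=e_1(v)=e_2(v)$. For every other variable, set $e(v)=0$.

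By 3, a clause whose 19 tests are all tight is not violated by $e$. At least $\gamma N$ tests are therefore not tight.

Among the three shortest routes belonging to such a test, two use the same dispenser of its drug. By the triangle inequality, their lengths sum to more than $\Delta/3$. The mean cost is consequently at least

$$\frac{(mD^2/2)\cdot\gamma N\cdot\Delta/3}{2mW}=\frac{\gamma\Delta}{684}.$$

In both cases the mean cost is $\Omega((kL)^{1/\nu})$. Comparison with (4.2) gives a gap of $\Omega((kL/K)^{1/\nu})$ with an absolute implied constant. This proves (a) and (b). ∎

Taking $k=\lfloor n^{1-\varepsilon/2}\rfloor$ and $n$ sufficiently large, the instances in (a) are **$n^{1-\varepsilon}$-hard on thin layouts and $n^{1/2-\varepsilon}$-hard on the square**. Both exponents are optimal, because every placement serves every two-drug order at cost $O(n^{1/\nu})$.

### 4.2. Line and Ring with a Fixed Interface Count

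The constant $c$ is small, so Proposition 1 says nothing when $k$ and $d$ are both small. A short separate reduction settles the case that Korladinov et al. (2026) left open, including their setting $k=2$.

**Proposition 2 (One dispenser per tile).** *For every fixed $k\ge1$, deciding whether $\mathrm{OPT}\le q$ is NP-hard on the line and on the ring, even if $d=1$, every drug has one dispenser, and $s\le2$.*

**Definition 3 (Minimum Linear Arrangement).**
- Given: A connected simple graph $G=(V,E)$ with $b\ge2$ vertices, and an integer $q_0$.
- Goal: Decide whether $\lambda(G)\le q_0$, where $\lambda(G)$ is the minimum of $\sum_{uv\in E}|\pi(u)-\pi(v)|$ over bijections $\pi:V\to\{1,\dots,b\}$.

This problem is NP-complete (Garey et al., 1976).

*Proof.* Take a line of $a=(k+1)b^3+2$ positions, or a ring with $a$ positions per side. Every dispensing tile carries its own drug. Identify $b$ of the drugs with $V$, and give the others degree zero. List the order $\{u,v\}$ twice for each edge $uv$, and the order $\{v\}$ exactly $b-\deg v$ times for each drug $v$.

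Let $f(v)$ be the distance from $v$ to its nearest interface. The order $\{v\}$ costs $2f(v)$, and $\{u,v\}$ costs $f(u)+\|\varphi(u)-\varphi(v)\|_1+f(v)$. The total cost is therefore

$$2b\sum_vf(v)+2\sum_{uv\in E}\|\varphi(u)-\varphi(v)\|_1.$$

The first sum depends only on the interface positions. Its minimum $\Phi$ is found by trying at most $n^k$ choices.

The second sum is at least $\lambda(G)$. On the line this is clear. On the ring, a sum below $\lambda(G)\le b^3$ would, by connectivity, leave no two vertices on opposite sides. All vertices would then lie on two adjacent sides, which are isometric to a line, a contradiction.

Both bounds are attained together, since any choice of interface positions leaves $b$ consecutive free positions on a straight segment. The minimum total cost is thus $2b\Phi+2\lambda(G)$, and we set $q=(2b\Phi+2q_0)/|\mathcal P|$. ∎

More than one order is needed here. With a single order and $k\ge2$, the optimum is one plus the size of a smallest cover. For $d\le2$, this is an edge cover problem and is solved by matching.

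### 4.3. Effect of Order Size on the Square Layout

On the square, a route can be much longer than the diameter of the layout. This yields polynomial hardness even with one interface.

**Proposition 3 (Square layout).** *For every $\varepsilon\in(0,1)$ there is a constant $d$ such that, for every admissible $k\le n^{1-\varepsilon}$, Placement on the square with at most $d$ dispensers per tile is $(nk)^{1/4}n^{-\varepsilon}$-hard.*

The reduction starts from Label Cover.

**Definition 4 (Label Cover).**
- Given: A bipartite graph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_{uv}:\Sigma\to\Sigma$ for $uv\in E$. A labelling $\ell$ satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$.
- Goal: Distinguish whether some labelling satisfies all edges, or every labelling satisfies less than a $\delta$ fraction of them.

For every $\delta>0$, this is NP-hard with $|\Sigma|$ and all degrees bounded in terms of $\delta$. It is obtained by parallel repetition (Raz, 1998) of bounded-occurrence gap 3-SAT (Feige, 1998).

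We need two lemmas. The first forces several routes to meet in no-instances.

**Lemma 2 (Common tile).** *For every $t\ge2$ there is a constant $d$ such that, given tiles with at most $d$ dispensers each and orders $p_1,\dots,p_t$, it is NP-hard to distinguish the following cases.*

- *Yes: the orders have pairwise disjoint covers.*
- *No: whenever $S_i$ covers $p_i$ for all $i$, some tile belongs to all of $S_1,\dots,S_t$.*

*Proof.* Take Label Cover with $\delta=1/t^2$. By duplicating labels, assume $|\Sigma|\ge t$. Create a tile $(u;a_1,\dots,a_t)$ for every $u\in U$ and every sequence of $t$ distinct labels. Let $B_i(u,a)$ be the set of tiles of $u$ with $a_i=a$. For $v\in V$, let $T_v$ consist of all tiles of the neighbours of $v$.

A subset $A\subseteq T_v$ is *$i$-good* if either $A=T_v$, or there is a label $b$ such that for every edge $uv$ some $a\in\pi_{uv}^{-1}(b)$ satisfies $B_i(u,a)\subseteq A$. This property passes to supersets, and the empty set does not have it.

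For every $i$, $v$, and $A\subseteq T_v$ that is not $i$-good, add a new drug to $p_i$, with a dispenser on each tile of $T_v\setminus A$. Then $S$ covers $p_i$ exactly when $S\cap T_v$ is $i$-good for all $v$. The degrees and the sizes $|T_v|$ are bounded in terms of $t$, and hence so is the number of dispensers per tile.

If $\ell$ satisfies all edges, then $S_i=\bigcup_uB_i(u,\ell(u))$ covers $p_i$. These sets are disjoint because the labels within a tile are distinct.

Conversely, let $S_1,\dots,S_t$ be covers without a common tile, and put $L_i(u)=\{a:B_i(u,a)\subseteq S_i\}$. Every $u$ has an index $i(u)$ with $|L_{i(u)}(u)|<t$. Otherwise we could choose distinct labels $a_i\in L_i(u)$, and $(u;a_1,\dots,a_t)$ would be a common tile.

Fix $i$ such that at least a $1/t$ fraction of the edges $uv$ have $i(u)=i$. For each such edge, $L_i(u)\ne\Sigma$, so $S_i\cap T_v\ne T_v$. Label $v$ by a label $b$ witnessing that $S_i\cap T_v$ is $i$-good. Then $L_i(u)$ contains a preimage of $b$. Label each $u$ with $i(u)=i$ uniformly from $L_i(u)$. Each of the selected edges is satisfied with probability at least $1/t$, so some labelling satisfies at least a $1/t^2$ fraction of all edges. ∎

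The second lemma will prevent a small number of routes from accounting for all meetings in a region.

**Lemma 3 (Expanding partitions).** *For every $\beta\in(0,\frac12]$ there is $t\ge2$ with the following property. Given a sufficiently large power of two $M$ and an integer $1\le m\le M$, one can construct, in time polynomial in $M$, $t$ partitions of an $M$-element set, each with at most $m$ classes, such that every subset of at least $mM^\beta$ elements meets at least $mM^{-3\beta}$ classes, counted over all partitions.*

*Proof.* We use the somewhere condenser of Zuckerman (2007), which builds on Barak et al. (2005) and Raz (2005). For any constants $\alpha,\beta>0$, it consists of $R=O(1)$ efficiently computable maps $f_1,\dots,f_R:\{0,1\}^\ell\to\{0,1\}^w$ with $w=\Omega(\ell)$. On any input distribution of min-entropy at least $\alpha\ell$, their joint output is within statistical distance $2^{-\Omega(\ell)}$ of a convex combination of distributions, each of which has a block of min-entropy at least $(1-\beta)w$.

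Set $M=2^\ell$, $Q=2^w$, and $\alpha=\beta/3$. Apply the condenser to the uniform distribution on a set $X$ with $|X|\ge M^\alpha$. The output always lies in $\prod_if_i(X)$. For large $M$, one distribution in the convex combination therefore gives this product probability at least $\frac12$. It follows that

$$|f_i(X)|\ge Q^{1-\beta}/2\quad\text{for some }i.\tag{4.3}$$

Taking $|X|=\lceil M^\alpha\rceil$ shows that $Q\le16M^{2\alpha}\le M^\beta$ for large $M$.

Each sequence $(i_1,\dots,i_j)$ partitions $\{0,1\}^\ell$ by the value of $(f_{i_1},\dots,f_{i_j})$. Let $\Gamma_j(X)$ count the classes met by $X$ in all these $R^j$ partitions. We claim that

$$|X|\ge(2RQ)^jM^\alpha\quad\Longrightarrow\quad\Gamma_j(X)\ge(Q^{1-\beta}/2)^j.\tag{4.4}$$

For $j=0$ this is trivial. For $j\ge1$, call a fibre $X\cap f_i^{-1}(y)$ *large* if it has at least $|X|/(2RQ)$ elements. Deleting the elements of all other fibres leaves at least $|X|/2\ge M^\alpha$ elements. By (4.3), applied to the remainder, there are at least $Q^{1-\beta}/2$ large fibres. The induction hypothesis applies to each of them, and $\Gamma_j(X)$ is the sum of $\Gamma_{j-1}$ over all fibres. This proves (4.4).

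Now take $j=\lfloor\log_Qm\rfloor\le\ell/w=O(1)$. Each partition has at most $Q^j\le m$ classes. For large $M$, we have $(2RQ)^jM^\alpha\le mM^\beta$ and

$$(Q^{1-\beta}/2)^j\ge\frac mQ\cdot M^{-\beta}\cdot2^{-j}\ge mM^{-3\beta}.$$

Finally, repeat partitions as needed to make their number a fixed constant $t\ge2$. ∎

*Proof of Proposition 3.* Implied constants in this proof may depend on $\varepsilon$. Let $\beta=\varepsilon/14$, take $t$ from Lemma 3, and take an instance of Lemma 2 with $Z$ tiles. Choose a sufficiently large, polynomially bounded perfect square $n$ with $n^\beta\ge4Z$ and $k\le n/2$. Let $M$ be the largest power of two not exceeding $n/(2Z)$, and let $m=\lfloor\sqrt{nk}\rfloor$. Then

$$m\le n^{1-7\beta}\le n^{1-\beta}\le M\le n.$$

**Construction.** Take $M$ copies of the instance, with disjoint tiles and drugs. Add $k$ interfaces and enough fillers. Apply Lemma 3 to the set of copies. For every $i$ and every class of the $i$-th partition, create one order: the union of the orders $p_i$ of the copies in that class. These at most $tm$ orders form $\mathcal P$. It suffices to compare total costs.

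**Yes-instances.** The orders have pairwise disjoint covers. Put the interfaces at $h_{\lceil jn/k\rceil}$ for $j=1,\dots,k$, and place the covers one after another on the remaining positions.

No two interfaces have consecutive indices. By Lemma 1, successive tiles of a cover are at distance $O(1)$, and every tile is within $O(\sqrt{n/k})$ of an interface. The total cost is $O(n+tm\sqrt{n/k})=O(n)$.

**No-instances.** Fix a placement and shortest routes. Each copy takes part in $t$ orders. By Lemma 2, it contains a tile visited by all $t$ routes. Mark one such tile in each copy.

Let $\Delta=\lceil\sqrt{8m}\,n^\beta\rceil$, which is at most $\sqrt n$ for large $n$. Cover the layout by a grid of at most $4n/\Delta^2$ cells of side $\Delta$. Call a cell *heavy* if it has at least $mn^\beta$ marked tiles. The other cells together contain at most

$$4n\cdot mn^\beta/\Delta^2\le n^{1-\beta}/2\le M/2$$

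marked tiles. Hence there are at least $M/(2\Delta^2)$ heavy cells.

By Lemma 3, the copies marked in a heavy cell meet at least $mn^{-3\beta}$ classes. The route of each such class visits the cell. The number of pairs consisting of a route and a cell it visits is therefore at least

$$\frac M{2\Delta^2}\cdot mn^{-3\beta}=\Omega(n^{1-6\beta}).$$

A route of length $\kappa$ can be cut into $\lfloor\kappa/\Delta\rfloor+1$ pieces shorter than $\Delta$, each meeting at most four cells. Consequently,

$$\frac4\Delta\sum_p\kappa_p+4tm=\Omega(n^{1-6\beta}).$$

Since $tm=O(n^{1-7\beta})$, the total cost is $\Omega(\Delta n^{1-6\beta})=\Omega(\sqrt m\,n^{1-5\beta})$. The gap is $\Omega((nk)^{1/4}n^{-5\beta})$, which exceeds $(nk)^{1/4}n^{-\varepsilon}$ for large $n$. ∎

## 5. Approximation Algorithm

The lower bounds are matched by an algorithm that ranks the tiles and arranges them next to a single interface. Write $\Lambda=1+\ln d$.

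**Proposition 4 (Approximation ratio).** *A placement and routes can be computed in deterministic polynomial time with ratio $O(k\Lambda)$ on thin layouts, and with ratio*

$$O\big(\min\{\sqrt{sk\Lambda},\ \sqrt d\,(nk\Lambda)^{1/4}\}\big)$$

*on the square.*

For a budget $2^j$, let $x_\theta$ be the extent to which dispensing tile $\theta$ is selected, and $y_p$ the extent to which order $p$ is covered. We use the linear program

$$\begin{aligned}\max\ &\sum_py_p\\ \text{subject to}\ &\sum_\theta x_\theta\le2^j,\\ &y_p\le\sum_{\theta\text{ supplies }g}x_\theta\qquad\forall p\in\mathcal P,\ \forall g\in p,\\ \text{where}\ &x_\theta\ge0,\quad0\le y_p\le1.\end{aligned}\tag{5.1}$$

**Algorithm 1: Placement by ranking.**

1. For $j=0,\dots,\lceil\log_2n\rceil$, solve (5.1). Compute a greedy cover $C_j$ of the drugs of all orders with $y_p\ge\frac12$.
2. List the tiles of $C_0,C_1,\dots$ without repetitions, followed by the other dispensing tiles.
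3. Put one interface at $h_1$, the list at $h_2,h_3,\dots$, and the remaining interfaces last.
4. For each order, select the first listed dispenser of each of its drugs, and visit the selected tiles as in (2.1).

*Proof of Proposition 4.* Let $T_p$ be the length of the shortest prefix of the list that covers $p$. Fix an optimal placement, with route lengths $\kappa_p^*$. Sort its dispensing tiles by distance to the nearest interface, and define $T_p^*$ in the same way for this second list. Every tile on an optimal route for $p$ is within $\kappa_p^*$ of an interface, so Lemma 1 gives

$$T_p^*\le4k(2\kappa_p^*+1)^\nu\le36k(\kappa_p^*)^\nu.\tag{5.2}$$

In round $j$, the vector $2x$ fractionally covers the chosen drugs. For sets of size at most $d$, the greedy cover is at most $\Lambda$ times as large as an optimal fractional cover (Lovász, 1975). Hence $|C_j|\le2^{j+1}\Lambda$, and every order with $y_p\ge\frac12$ has $T_p\le2^{j+2}\Lambda$.

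Selecting the first $2^j$ tiles of the second list is feasible in (5.1). Therefore $\sum_p(1-y_p)\le|\{p:T_p^*>2^j\}|$, and

$$|\{p:T_p>2^{j+2}\Lambda\}|\le2\,|\{p:T_p^*>2^j\}|.$$

This also holds for $j>\lceil\log_2n\rceil$, where the left side is zero. For $\tau\ge1$, choose $j$ with $\tau\le2^j<2\tau$ to obtain

$$|\{p:T_p>8\Lambda\tau\}|\le2\,|\{p:T_p^*>\tau\}|.$$

For $0<\tau<1$ this inequality is trivial. Integrating with respect to $\tau^{1/\nu}$ and applying (5.2) yields

$$\sum_pT_p^{1/\nu}\le2(8\Lambda)^{1/\nu}\sum_p(T_p^*)^{1/\nu}=O\big((k\Lambda)^{1/\nu}\big)\sum_p\kappa_p^*.\tag{5.3}$$

By (2.1), the computed route for $p$ has length $O(T_p)$ on a thin layout and $O(\sqrt{|p|T_p})$ on the square. Together with (5.3), this gives the ratios $O(k\Lambda)$ and $O(\sqrt{sk\Lambda})$.

For the last bound, an optimal route visits at most $\kappa_p^*$ dispensing tiles, so $|p|\le d\kappa_p^*$. Using $T_p\le n$, the Cauchy–Schwarz inequality, and (5.3), we obtain

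$$\sum_p\sqrt{|p|T_p}\le n^{1/4}\Big(\sum_p|p|\Big)^{1/2}\Big(\sum_p\sqrt{T_p}\Big)^{1/2}=O\big(\sqrt d\,(nk\Lambda)^{1/4}\big)\sum_p\kappa_p^*.\qquad∎$$

## 6. Conclusion

Limiting the number of dispensers per tile does not make Placement tractable. On thin layouts, the best ratio grows only logarithmically with that number, but linearly with the number of interfaces. On the square, long orders cause polynomial hardness even with one interface.

These are asymptotic worst-case results, and we have not optimized the constants. The best constant ratio for a line with two interfaces remains open. So does the exponent for the square with two interfaces at a specific capacity, such as the typical $d=4$, because the capacity in Proposition 3 depends on $\varepsilon$.

## Appendix A. Notation

| Symbol | Description | In Korladinov et al. (2026) |
|---|---|---|
| $n$ | Number of positions | $n_{\text{tiles}}+n_{\text{inter}}$ |
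| $k$ | Number of interfaces | $n_{\text{inter}}$ |
| $d$ | Maximum number of dispensers per tile | $d_{\max}$ |
| $\mathcal P$ | List of orders | $\mathcal P_{\text{history}}$ |
| $\kappa_p$ | Shortest route length for order $p$ | $\kappa_p$ |
| $s$ | Largest order size | not used |
| $\nu$ | 1 for thin layouts, 2 for the square | not used |
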